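# On the Asymptotic Consistency of Proportional Odds with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional odds regression minimizes a convex surrogate over one score function and $k-1$ thresholds. We show that it has finite-sample guarantees that do not depend on $k$, even when most classes never occur in the sample. For bounded scores, we prove that the optimal thresholds, read on the probability scale, are analytic in the data distribution. The radius of convergence in total variation depends neither on $k$ nor on the class probabilities. This gives rates free of $k$ for general function classes and, under the model, for all bounded V-shaped losses. For linear scores it gives a bias of order $1/n$ and a Berry–Esseen bound of order $n^{-1/2}$, whether or not the odds are proportional. Finally, we prove asymptotic normality and efficiency when each observed value of a continuous response is given its own class, a result previously available only after censoring the response.

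## 1 Introduction

Ordinal regression predicts a label taken from an ordered scale. Textbook scales have about five levels, but many are far finer: age in years, a pain score from 0 to 100, or days spent free of a ventilator. Laboratory measurements such as viral load are also analysed as ordinal data, with one class for each distinct value [11]. There are then about as many classes as observations.

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,k\}$, and let $P_n$ be the empirical distribution of $n$ independent copies. A classifier is judged by its expected loss. A loss $\ell$ is *V-shaped* if $\ell(y,\cdot)$ is non-increasing up to $y$ and non-decreasing from $y$ on. The absolute, squared and zero-one errors are examples.

The standard method for this problem is the *proportional odds* model [13]. It fits a score $f:\mathcal X\to\mathbb R$ and thresholds $-\infty=\theta_0\le\theta_1\le\dots\le\theta_k=+\infty$ by minimizing the empirical mean of $\psi(Y,f(X),\theta)$, where

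$$\psi(y,a,\theta)=-\log\big(\sigma(\theta_y-a)-\sigma(\theta_{y-1}-a)\big),\qquad \sigma(a)=\frac1{1+e^{-a}}.\tag{1}$$

Pedregosa, Bach and Gramfort [16] proved that this surrogate is Fisher consistent for the absolute error when the cumulative odds ratios are constant. They observed that such methods are preferred to multiclass ones because they need only one function and $k-1$ numbers. They left aside *asymptotic consistency*, which concerns the minimizer computed from a sample.

The preference is justified only if the $k-1$ numbers are cheap to estimate. Counting parameters suggests a cost of $k/n$ in squared error, and failure when $k$ is comparable to $n$. We prove that the cost is of order $1/n$ for every $k$. We require bounded scores and a non-degeneracy condition, but no lower bound on any class probability. Except where stated, the model may be false.

Section 2 describes the surrogate and summarizes the results. Section 3 first establishes the smoothness of the optimal thresholds, and then treats general function classes, linear scores and continuous responses. Section 4 concludes. Two general lemmas are proved in the appendix.

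### 1.1 Related work

The population minimizers of threshold methods are studied in [16, 21], and generalization bounds for margin-based methods appear in [1, 10]. Convexity of (1) goes back to Pratt [17] and Burridge [4]. Classical likelihood theory covers fixed $k$. Its finite-sample versions, such as [15], require fewer parameters than observations.

The closest work treats the thresholds as an unknown monotone function. Murphy, Rossini and van der Vaart [14] proved efficiency of maximum likelihood for proportional odds with survival data. Zeng and Lin [22] covered general transformation models, and Kosorok, Lee and Fine [8] allowed misspecification. These results are asymptotic, and observation stops at a time that a positive fraction of subjects survive.

Liu et al. [11] advocated applying ordinal regression directly to continuous responses. Li et al. [9] identified the unbounded range of the thresholds as the obstacle to analysing this estimator. They proved normality and efficiency after merging each tail of the response into one class. Corollary 3 settles the unmodified estimator for the logistic link, which to our knowledge was open. Rank likelihoods offer a different approach, in which the thresholds are not estimated [3, 6].

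Our proofs borrow several devices. Working on the probability scale is familiar from rank likelihoods. Equations expressing fitted masses as empirical masses times a weight occur in [14, 22]. The martingale interpolation in Lemma 4 is used by Jourdain and Tse [7]. The new ingredient is Theorem 1, which controls these equations uniformly over all distributions and all $k$.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $Qg$ or $\mathbb E_Qg$ for an integral. The total variation norm of a measure is $\|\mu\|$, the $L^2(P)$ norm of a function is $\|h\|_2$, and $\|\cdot\|_{L^m}$ is a moment norm over the sample. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the score bound $B$ and, where present, on a parameter $\gamma\in(0,1/2]$. **It never depends on $k$ or $n$, or otherwise on $P$.**

## 2 The proportional odds model

We use two expressions for the surrogate. With $\varphi(a)=\log(1+e^{-a})$ and $\chi(a)=-\log(1-e^{-a})$, the first is

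$$\psi(y,a,\theta)=\varphi(\theta_y-a)+\varphi(a-\theta_{y-1})+\chi(\theta_y-\theta_{y-1}).\tag{2}$$

It shows that $\psi$ is jointly convex in $(a,\theta)$, that

$$\partial_a\psi=1-\sigma(\theta_y-a)-\sigma(\theta_{y-1}-a)\in[-1,1],$$

and that $0\le\partial_a^2\psi\le1/2$.

For the second, put $t_i=\sigma(\theta_i)$, $q_i=t_i-t_{i-1}$ and $D(t,a)=t+e^a(1-t)$. Then $q$ is a probability vector, $\sigma(\theta_i-a)=t_i/D(t_i,a)$, and

$$\psi(y,a,\theta)=-\log q_y+\log D(t_y,a)+\log D(t_{y-1},a)-a.\tag{3}$$

On $[0,1]\times[-B,B]$ we have $e^{-B}\le D\le e^B$. Thus every term except $-\log q_y$ stays smooth as thresholds tend to infinity. We write $\kappa(t,a)=\partial_t\log D=(1-e^a)/D(t,a)$.

For a distribution $Q$ and a bounded score $f$, the *profile risk* is

$$L(Q,f)=\min_\theta\ \mathbb E_Q\,\psi(Y,f(X),\theta).$$

It is convex in $f$ and unchanged when a constant is added to $f$. We denote by $s_{Q,f}(x,y)$ the value of $\partial_a\psi$ at $a=f(x)$ and the optimal thresholds. Shifting all thresholds together shows that $Qs_{Q,f}=0$.

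Let $p_i=Q(Y=i)$ and $u_i=p_1+\dots+p_i$. The curvature of $L$ will be measured by

$$\omega_Q(i)=u_i(1-u_i)+u_{i-1}(1-u_{i-1}),\qquad N_Q(h)^2=\inf_{b\in\mathbb R}\mathbb E_Q\big[\omega_Q(Y)(h(X)-b)^2\big].$$

The trapezoid rule for $u(1-u)$ gives $Q\omega_Q=(1-\sum_ip_i^3)/3$, the factor in Whitehead's sample size formula [20]. It is small only when one class carries nearly all the mass.

Table 1 lists the guarantees we will obtain.

**Table 1: Guarantees that are uniform in the number of classes.**

| Scores | Model assumed correct | Conclusion | Statement |
|---|---|---|---|
| One bounded function | No | Analytic dependence on the distribution | Theorem 1 |
| Bounded class | No | Rate set by the class of scores | Theorem 2 |
| Bounded class | Yes | Rate for every bounded V-shaped loss | Corollary 2 |
| Linear | No | Bias $O(1/n)$, normal approximation $O(n^{-1/2})$ | Theorem 3 |
| Linear, real response | Yes | Semiparametric efficiency | Corollary 3 |

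## 3 Consistency with any number of classes

### 3.1 Difficulty of consistency with many thresholds

Asymptotic consistency is usually proved by showing that the excess surrogate risk vanishes. Here that is false in general. The fitted model gives probability zero to each unobserved class, so its surrogate risk is infinite whenever more than $n$ classes have positive probability.

We will instead write $q_i=p_iw_i$. For the empirical distribution, the factor $p_i$ is a very noisy frequency. We show that the factor $w_i$ is stable for every class, observed or not.

### 3.2 Optimal thresholds

Given a measure $\mu$ with class masses $\mu_i$, a score $f$ and a vector $w$, set $t_i=\sum_{j\le i}\mu_jw_j$ and

$$K_i=\int\Big[\kappa(t_y,f(x))\,1_{y\ge i}+\kappa(t_{y-1},f(x))\,1_{y>i}\Big]\,d\mu(x,y).$$

Consider the following system in the unknowns $(w,\lambda)$:

$$\frac1{w_i}-\lambda-K_i=0\quad(i\in[k]),\qquad\sum_i\mu_iw_i-1=0.\tag{4}$$

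**Lemma 1.** *Let $Q$ be any distribution and let $\|f\|_\infty\le B$. For $\mu=Q$, system (4) has exactly one solution with $w>0$, denoted $w(Q,f)$. The optimal thresholds are unique and are given by $q_i=p_iw_i$. Moreover,*

$$e^{-2B}\le w_i\le e^{2B}\qquad\text{for all }i\in[k].$$

*Proof.* By (3), the risk is lower semicontinuous on the simplex of vectors $q$, and it is infinite if $q_i=0<p_i$. So a minimizer exists and has $q_i>0$ whenever $p_i>0$. It has $q_i=0$ whenever $p_i=0$. Otherwise the interval of some nonempty class could be enlarged without altering those of the other nonempty classes.

Once the empty classes are deleted, the risk is strictly convex in the remaining thresholds by (2). The minimizer is therefore the only stationary point in the relative interior of this face of the simplex. Its Lagrange conditions are the equations (4) for the nonempty classes, with $w_i=q_i/p_i$. They determine $\lambda$.

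Put $W_i=\lambda+K_i$ for every $i$, so that $p_i=q_iW_i$. It remains to show that $W_i\in[e^{-2B},e^{2B}]$, after which we take $w_i=1/W_i$. We have

$$W_i-W_{i+1}=\mathbb E_Q\big[\kappa(t_i,f)\,1_{Y\in\{i,i+1\}}\big].$$

Since $D$ is affine in $t$, this can be rewritten as

$$W_i\ \mathbb E_Q\Big[\frac{D(t_{i-1},f)}{D(t_i,f)}\,\Big|\,Y=i\Big]=W_{i+1}\ \mathbb E_Q\Big[\frac{D(t_{i+1},f)}{D(t_i,f)}\,\Big|\,Y=i+1\Big].$$

For an empty class the ratio equals 1, and we read the conditional expectation as 1. In particular, all the $W_i$ are positive.

The derivative $\partial_a\log D(t,a)=1-t/D(t,a)$ decreases with $t$. Hence $D(t',a)/D(t,a)$ is non-increasing in $a$ when $t\le t'$, and

$$\frac{D(t_{i+1},B)}{D(t_{i-1},B)}\le\frac{W_i}{W_{i+1}}\le\frac{D(t_{i+1},-B)}{D(t_{i-1},-B)}.$$

Products of these bounds telescope to two ratios, each in $[e^{-B},e^B]$. Thus $W_i/W_j\le e^{2B}$ for all $i,j$. The claim follows because $\sum_iq_iW_i=1$. □

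### 3.3 Curvature of the surrogate risk

Delete the empty classes, and let $\theta$ be optimal for $(Q,f)$. Denote by $\mathcal J(h,g)$ the second derivative of the risk at $\tau=0$ along $(f+\tau h,\theta+\tau g)$. Put $v_i=t_i(1-t_i)$ and $g_0=g_k=0$. The velocity of $q$ along this line is $\dot q_i=v_ig_i-v_{i-1}g_{i-1}$.

**Lemma 2.** *If $\|f\|_\infty\le B$, then*

$$\text{(a)}\quad\mathcal J(0,g)\ge e^{-3B}\Big(\sum_i|\dot q_i|\Big)^2,\qquad\qquad\text{(b)}\quad\mathcal J(h,g)\ge N_Q(h)^2/C.$$

*Proof.* We have $\varphi''(\theta_i-a)\ge e^{-B}v_i$ for $|a|\le B$, and $\chi''(\theta_i-\theta_{i-1})=v_iv_{i-1}/q_i^2$. By (2) and Lemma 1,

$$\mathcal J(h,g)\ge e^{-B}\,\mathbb E_Q\big[v_Y(g_Y-h)^2+v_{Y-1}(g_{Y-1}-h)^2\big]+e^{-2B}\mathcal E,\tag{5}$$

where $\mathcal E=\sum_iv_iv_{i-1}(g_i-g_{i-1})^2/q_i$.

(a) Comparing coefficients, with $v_i-v_{i-1}=q_i(1-t_i-t_{i-1})$, gives

$$\sum_iq_i\big(v_ig_i^2+v_{i-1}g_{i-1}^2\big)+\mathcal E=\sum_i\frac{\dot q_i^2}{q_i}.$$

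Apply (5), the bound $p_i\ge e^{-2B}q_i$ and Cauchy–Schwarz.

(b) We first find a number $b$ such that

$$v_j(g_j-b)^2\le C\,\mathcal J(h,g)\qquad\text{for all }j.\tag{6}$$

If $1\le j<l$ and $t_l\le3/4$, Cauchy–Schwarz gives

$$(g_j-g_l)^2\le\mathcal E\sum_{i=j+1}^l\frac{q_i}{v_iv_{i-1}}\le16\,\mathcal E\sum_{i=j+1}^l\Big(\frac1{t_{i-1}}-\frac1{t_i}\Big)\le\frac{16\,\mathcal E}{v_j}.$$

By symmetry, the same bound holds if $l<j<k$ and $t_l\ge1/4$. So if some $t_l$ lies in $[1/4,3/4]$, we take $b=g_l$.

Otherwise there is a class $l$ with $t_{l-1}<1/4$ and $t_l>3/4$. Then $p_l\ge e^{-2B}/2$, and we take $b=\mathbb E_Q[h\mid Y=l]$. Jensen's inequality in (5) gives (6) for $j\in\{l-1,l\}$. For $j<l-1$, combine this with the bound on $g_j-g_{l-1}$ and with $v_j\le v_{l-1}$. The case $j>l$ is symmetric.

Now (5) and (6) give $\mathbb E_Q[(v_Y+v_{Y-1})(h-b)^2]\le C\mathcal J(h,g)$. Finally, $v_i\ge e^{-4B}u_i(1-u_i)$ by Lemma 1. □

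The first two derivatives of $\tau\mapsto L(Q,f+\tau h)$ at zero are $Q[s_{Q,f}h]$ and $\min_g\mathcal J(h,g)$. Hence, for any $Q$ and any $f$ and $f+h$ bounded by $B$,

$$\frac{N_Q(h)^2}{C}\le L(Q,f+h)-L(Q,f)-Q[s_{Q,f}h]\le\frac14\operatorname{Var}_Q(h).\tag{7}$$

For the upper bound, center $h$, keep the thresholds fixed and use $\partial_a^2\psi\le1/2$.

### 3.4 Smoothness of the thresholds

**Definition (Analyticity).** A map $T$ on a set of distributions is *$M$-analytic at $Q$* if it is defined at all distributions within distance $1/M$ of $Q$, and agrees there with a holomorphic map bounded by $M$ on the ball $\|\mu-Q\|<1/M$ of complex measures. For maps of $(Q,f)$ we use the supremum norm on $f$.

We also require the derivatives in $\mu$ to be multiple integrals of bounded measurable kernels, so that they commute with expectations. All the maps below have this property. They are built from integrals of bounded functions by composition, differentiation and the solution of finitely many equations, and the chain rule preserves it.

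The following quantitative implicit function theorem is standard. A proof is given in the appendix.

**Lemma 3.** *Let $G(e,\zeta)$ be a holomorphic map between complex Banach spaces, bounded by $M\ge1$ for $\|e-e_0\|,\|\zeta-\zeta_0\|<1/M$. Suppose that $G(e_0,\zeta_0)=0$ and $\|\partial_\zeta G(e_0,\zeta_0)^{-1}\|\le M$. For an absolute constant $c>0$, there is a holomorphic solution $\zeta(e)$ of $G=0$ on $\|e-e_0\|<cM^{-7}$, with $\zeta(e_0)=\zeta_0$ and $\|\zeta(e)-\zeta_0\|<1/M$. Along it, $\partial_\zeta G$ is invertible. If the base point is real and $G$ is real on real arguments, so is $\zeta$.*

We can now prove the result on which the others rest.

**Theorem 1.** *Equip $\mathbb R^k$ with the supremum norm. The map $(Q,f)\mapsto w(Q,f)$ is $C$-analytic at every distribution $Q$ and every $f$ with $\|f\|_\infty\le B$. So is the vector $t(Q,f)$ of transformed thresholds. Moreover, for $f$ and $f'$ bounded by $B$,*

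$$\|w(Q,f)-w(Q',f')\|_\infty\le C\big(\|Q-Q'\|+Q|f-f'|\big).\tag{8}$$

*Proof.* Let $G$ be the left side of (4), with parameter $e=(\mu,f)$ and unknown $\zeta=(w,\lambda)$. Use supremum norms for $\zeta$ and $G$. The bilinear map $(\mu,w)\mapsto t$ has norm at most 1. The function $\kappa$ is holomorphic and bounded by $C$ within distance $1/C$ of $[0,1]\times[-B,B]$. By Lemma 1, $G$ is therefore holomorphic and bounded by $C$ within distance $1/C$ of the solution at $(Q,f)$.

We must bound the inverse of $\partial_\zeta G$. This operator is real, so we may consider real vectors satisfying

$$-\frac{\dot w_i}{w_i^2}-\dot\lambda-\dot K_i=r_i\quad(i\in[k]),\qquad\sum_ip_i\dot w_i=r_0.\tag{9}$$

Here $\dot q_i=p_i\dot w_i$, $\dot t_i=\sum_{j\le i}\dot q_j$, and

$$\dot K_i=\mathbb E_Q\big[\partial_t\kappa(t_Y,f)\,\dot t_Y1_{Y\ge i}+\partial_t\kappa(t_{Y-1},f)\,\dot t_{Y-1}1_{Y>i}\big].$$

Replacing $\dot w$ by $\dot w-r_0w$ changes each $r_i$ by at most $C|r_0|$. We may thus assume $r_0=0$.

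Multiply the $i$-th equation by $-\dot q_i$ and sum. This gives

$$\sum_{i:\,p_i>0}p_i\frac{\dot q_i^2}{q_i^2}+\mathbb E_Q\big[\partial_t\kappa(t_Y,f)\,\dot t_Y^2+\partial_t\kappa(t_{Y-1},f)\,\dot t_{Y-1}^2\big]=-\sum_ir_i\dot q_i.$$

By (3), the left side is the Hessian of the risk in the coordinates $q$, evaluated at $\dot q$. This direction is tangent to the face of nonempty classes, on which the risk is stationary. At a stationary point the Hessian does not depend on the coordinates. The left side therefore equals $\mathcal J(0,g)$, where $g$ is the corresponding velocity of the thresholds.

Lemma 2(a) now gives $\sum_i|\dot q_i|\le e^{3B}\|r\|_\infty$. It follows that $\|\dot t\|_\infty$ and $\|\dot K\|_\infty$ are at most $C\|r\|_\infty$. Multiplying the $i$-th equation by $p_iw_i^2$ and summing gives $|\dot\lambda|\le\max_i|r_i+\dot K_i|$. Then (9) gives $\|\dot w\|_\infty\le C\|r\|_\infty$, including the coordinates of empty classes.

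So $\partial_\zeta G$ is injective on a finite-dimensional space, and its inverse has norm at most $C$. Lemma 3 provides a holomorphic solution. At nearby distributions and real scores, this solution is real with $w>0$. It equals $w(\cdot,\cdot)$ by Lemma 1.

Finally, $\|\partial_\mu G[\nu]\|\le C\|\nu\|$ and $\|\partial_fG[h]\|\le C\,Q|h|$. Integrating the resulting bounds on the derivative of $w$, first from $f$ to $f'$ and then from $Q$ to $Q'$, proves (8). □

The distance $\|P_n-P\|$ need not be small. However, $P_n$ can be reached from $P$ in $n$ small steps of mean zero, which leads to the following lemma.

**Lemma 4.** *Let $T$ take values in $\mathbb R^N$ and be defined at $P$. Call $Q$ good if $T(Q)$ is defined and $|T(Q)-T(P)|\le1/M$. Suppose that $T$ is $M$-analytic at every good $Q$. Let $\bar T$ equal $T$ at good distributions and $T(P)$ elsewhere, and put $\phi(z)=T'(P)[\delta_z-P]$. With $C$ depending only on $M$ and $N$:*

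1. *$|\phi|\le C$, $P\phi=0$, and $P_n$ is good with probability at least $1-Ce^{-n/C}$.*
2. *$\|\bar T(P_n)-T(P)-P_n\phi\|_{L^m}\le Cm/n$ for all $m\ge2$.*
3. *If $P\phi_1^2=1$, the distribution function of $\sqrt n\,(\bar T_1(P_n)-T_1(P))$ is uniformly within $C/\sqrt n$ of the standard normal distribution function $\Phi$.*

*Proof.* See the appendix. □

We also need the Dvoretzky–Kiefer–Wolfowitz inequality [12]. It states that an empirical distribution function deviates uniformly by more than $\tau$ with probability at most $2e^{-2n\tau^2}$. For functions $g_1\le\dots\le g_k$ with values in $[0,1]$, it implies

$$\Big\|\max_j|(P_n-P)g_j|\Big\|_{L^m}\le C\sqrt{m/n}.\tag{10}$$

Indeed, $g_j=\int_0^11_{g_j>\tau}\,d\tau$, and for each $\tau$ the sets $\{g_j>\tau\}$ are nested.

**Corollary 1.** *Fix $f$ with $\|f\|_\infty\le B$. Let $(\hat p,\hat w,\hat t)$ and $(p,w,t)$ correspond to $(P_n,f)$ and $(P,f)$. For all $m\ge2$,*

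$$\Big\|\sum_i\hat p_i|\hat w_i-w_i|+\max_i|\hat t_i-t_i|\Big\|_{L^m}\le C\sqrt{m/n}.$$

*Proof.* Each $w_i(\cdot,f)$ is bounded and $C$-analytic everywhere. Lemma 4 and Hoeffding's inequality give $\|\hat w_i-w_i\|_{L^m}\le C\sqrt{m/n}$ for every $i$.

By (8), removing the last observation changes $\hat w$ by at most $C/n$ and makes it independent of $Y_n$. The same bound therefore holds at the random index $i=Y_n$. By exchangeability and Minkowski's inequality, it holds for $\sum_i\hat p_i|\hat w_i-w_i|$. To finish, apply (10) to the last term of

$$\hat t_i-t_i=\sum_{j\le i}\hat p_j(\hat w_j-w_j)+(P_n-P)[w_Y1_{Y\le i}].\qquad\square$$

### 3.5 Consistency for general function classes

Let $\mathcal F$ be a pointwise separable class of functions bounded by $B$, and let $\hat f$ minimize $L(P_n,\cdot)$ over $\mathcal F$. Let $f^*$ minimize $L(P,\cdot)$ over some convex set that contains $\mathcal F$ and consists of functions bounded by $B$. If $\mathcal F$ is convex, this set may be $\mathcal F$ itself.

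With the corresponding optimal thresholds, put

$$\hat F_i(x)=\sigma(\hat\theta_i-\hat f(x)),\qquad F_i^*(x)=\sigma(\theta_i^*-f^*(x)).$$

The approximation error is $A=\inf_{f\in\mathcal F}L(P,f)-L(P,f^*)$.

We measure complexity as in ordinary regression [2]. Let

$$\mathcal H=\{\tau(h-Ph):h\in\mathcal F-f^*,\ \tau\in[0,1]\}.$$

With independent random signs $\epsilon_j$, let $r_n>0$ satisfy

$$\mathbb E\sup_{h\in\mathcal H,\ \|h\|_2\le r_n}\Big|\frac1n\sum_{j=1}^n\epsilon_jh(X_j)\Big|\le r_n^2.$$

For example, $r_n^2=O(d/n)$ if $\mathcal F$ lies in a linear space of dimension $d$.

**Theorem 2.** *Suppose that*

$$\mathbb E\big[\omega_P(Y)(h(X)-b)^2\big]\ge\gamma\,\mathbb E\big[(h(X)-b)^2\big]\qquad\text{for all }h\in\mathcal F-f^*,\ b\in\mathbb R.\tag{11}$$

*Put $\varepsilon^2=A+r_n^2+\log(2/\delta)/n$. With probability at least $1-\delta$,*

$$\operatorname{Var}_P(\hat f-f^*)+\mathbb E_X\max_i|\hat F_i(X)-F_i^*(X)|^2\le C\varepsilon^2.$$

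Condition (11) holds whenever $\mathbb E[\omega_P(Y)\mid X]\ge\gamma$.

*Proof.* Put $\rho=r_n+\sqrt{\log(2/\delta)/n}$. The left side is bounded, so we may assume that $\rho$ is below a suitably small constant. Write $s^*=s_{P,f^*}$, $\hat s=s_{P_n,f^*}$ and $\omega=\omega_P$.

*Deviations.* We use Talagrand's inequality in the following form [2, Theorem 2.1]. For functions bounded by $b$ with variances at most $v$, with probability at least $1-2e^{-x}$, the supremum of $|P_n-P|$ is at most an absolute constant times the sum of the Rademacher average, $\sqrt{vx/n}$ and $bx/n$.

Let $\xi$ be any of $1$, $s^*$ and $\omega-\gamma/2$, and fix $K\ge1$. Since $\mathcal H$ is star-shaped, its Rademacher average at radius $K\rho$ is at most $K\rho^2$. Apply the contraction principle and Talagrand's inequality. With probability at least $1-\delta/2$, both $|(P_n-P)[\xi h]|$ and $|(P_n-P)[\xi h^2]|$ are at most $C_1K\rho^2$ for all $h\in\mathcal H$ with $\|h\|_2\le K\rho$. Here $C_1\ge1$ does not depend on $K$.

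Choose $K=8C_1/\gamma$ and write $\|h\|_+=\max(\|h\|_2,K\rho)$. Rescaling gives, for all $h\in\mathcal H$,

$$|(P_n-P)[\xi h]|\le C_1\rho\|h\|_+,\qquad|(P_n-P)[\xi h^2]|\le\frac\gamma8\|h\|_+^2.$$

Corollary 1, (10) and Hoeffding's inequality show that, with probability at least $1-\delta/2$,

$$\|\hat s-s^*\|_\infty+\|\omega_{P_n}-\omega\|_\infty+|(P_n-P)\omega|\le C\rho,$$

and that the random variable in Corollary 1, for $f=f^*$, is at most $C\rho$. We work on the intersection of these events. There, for all $h\in\mathcal H$,

$$P_nh^2\le2\|h\|_+^2,\qquad|P_n[\hat sh]-P[s^*h]|\le C\rho\|h\|_+.\tag{12}$$

*Curvature.* If $h\in\mathcal H$ and $\|h\|_2\ge K\rho$, then for every $b$,

$$P_n\big[\omega_{P_n}(h-b)^2\big]\ge P_n\big[(\omega-\gamma/2)(h-b)^2\big]\ge\frac\gamma2\big(\|h\|_2^2+b^2\big)-\frac\gamma8\big(\|h\|_2+|b|\big)^2.$$

Hence $N_{P_n}(h)^2\ge\gamma\|h\|_2^2/4$.

*The score.* Choose $f_0\in\mathcal F$ with $L(P,f_0)-L(P,f^*)\le A+\rho^2$. Let $h_0$ and $\hat h$ be the centered versions of $f_0-f^*$ and $\hat f-f^*$. Optimality of $f^*$ gives $P[s^*h]\ge0$ on $\mathcal H$. By (7) and (11),

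$$P[s^*h_0]+\|h_0\|_2^2\le C\varepsilon^2.$$

Suppose that $\|\hat h\|_2\ge K\rho$. Since $L(P_n,\hat f)\le L(P_n,f_0)$, the two sides of (7) give

$$P_n[\hat s\hat h]+\|\hat h\|_2^2/C\le P_n[\hat sh_0]+\tfrac14P_nh_0^2.$$

By (12), this implies $\|\hat h\|_2^2\le C\rho\|\hat h\|_2+C\varepsilon^2$. So in either case $\|\hat h\|_+\le C\varepsilon$.

*The thresholds.* Replace $\hat f$ by its translate $f^*+\hat h$, which is bounded by $3B$. This leaves the fitted probabilities unchanged. By (8), (12) and Corollary 1, the fitted weights and thresholds satisfy

$$\sum_i\hat p_i|\hat w_i-w_i^*|+\max_i|\hat t_i-t_i^*|\le C\varepsilon.\tag{13}$$

Since $t/D(t,a)$ is $C$-Lipschitz, $\max_i|\hat F_i(x)-F_i^*(x)|\le C(\varepsilon+|\hat h(x)|)$. Squaring and integrating finishes the proof. □

Now suppose that the cumulative odds ratios are constant, as in [16]. Let $\hat\eta_i=\hat F_i-\hat F_{i-1}$, and predict a label $j$ that minimizes $\sum_i\hat\eta_i(x)\ell(i,j)$. For the absolute error, this is the usual rule of locating $\hat f(x)$ among the thresholds.

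**Corollary 2.** *Suppose that $P(Y\le i\mid X)=\sigma(\theta_i^*-f^*(X))$, with $\|f^*\|_\infty\le B$ and $\max_ip_i\le1-\gamma$. Then the conclusion of Theorem 2 holds, and*

$$A\le\tfrac14\inf_{f\in\mathcal F}\operatorname{Var}_P(f-f^*).$$

*For every V-shaped loss with values in $[0,1]$, with probability at least $1-\delta$, the risk of the classifier above exceeds the Bayes risk by at most $C\varepsilon$.*

*Proof.* The true parameters minimize the expected negative log-likelihood, and $\mathbb E[s^*\mid X]=0$. So (7) bounds $A$.

Let $\eta_i(x)=P(Y=i\mid X=x)$. Since $|\partial_a\psi|\le1$, we have $\eta_i(x)\ge e^{-2B}p_i$. Hence $\mathbb E[\omega_P(Y)\mid X]\ge e^{-2B}\gamma/3$, and (11) holds with this constant.

By (3), $\eta_i(x)=p_i\pi_i^*(x)$ and $\hat\eta_i(x)=\hat p_i\hat\pi_i(x)$, where

$$\pi_i(x)=\frac{w_i\,e^{f(x)}}{D(t_i,f(x))\,D(t_{i-1},f(x))}$$

is evaluated at the true or the fitted parameters. Therefore (13) gives

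$$\max_j\Big|\sum_i(\hat\eta_i(x)-\eta_i(x))\ell(i,j)\Big|\le C\big(\varepsilon+|\hat h(x)|\big)+\max_j\big|(P_n-P)[\pi_Y^*(x)\ell(Y,j)]\big|.$$

By the V-shape, $\ell(y,j)1_{j\ge y}$ and $\ell(y,j)1_{j<y}$ are monotone in $j$. So (10) bounds the $L^m$ norm of the last term, and of its integral over $x$, by $C\sqrt{m/n}$. The conditional excess risk at $x$ is at most twice the left side. Integrate over $x$ and apply Markov's inequality with $m$ of order $\log(2/\delta)$. □

For example, if $f^*\in\mathcal F$ and $\mathcal F$ has dimension $d$, the excess zero-one risk is $O(\sqrt{d/n})$ however many classes there are.

### 3.6 Asymptotic normality for linear scores

Let $f(x)=\beta^\top x$, with $\beta\in\mathbb R^d$ unconstrained. Write $\beta(Q)$ for the minimizer of the profile risk and $H(Q)$ for its Hessian there. We regard them as defined when a minimizer with positive definite Hessian exists. By convexity, it is then unique.

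Two covariance estimates are used in practice. Delete the empty classes. Let $\Gamma$ be the Hessian of the risk in all the parameters $(\beta,\theta)$, and let $\Sigma$ be the covariance of the gradient of $\psi$. Then $H(Q)^{-1}$ is the $\beta$-block of $\Gamma^{-1}$. The *sandwich covariance* $V(Q)$ is the $\beta$-block of $\Gamma^{-1}\Sigma\Gamma^{-1}$. Hats denote values at $P_n$, where these matrices may have more than $n$ rows.

**Theorem 3.** *Suppose that $|X|\le1$, that $\beta^*$ minimizes the profile risk under $P$ with $|\beta^*|\le B$, and that $\tilde X=(1,X)$ satisfies $\mathbb E[\omega_P(Y)\tilde X\tilde X^\top]\succeq\gamma I$.*

*(a) The estimator $\hat\beta$ is defined on an event $\Omega$ of probability at least $1-Ce^{-n/C}$. There is a function $\phi$ with $|\phi|\le C$, mean zero and covariance $V(P)$ such that*

$$\big\|(\hat\beta-\beta^*-P_n\phi)\,1_\Omega\big\|_{L^m}\le\frac{Cm}n\quad(m\ge2),\qquad\big|\mathbb E[(\hat\beta-\beta^*)1_\Omega]\big|\le\frac Cn.$$

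*The errors $(\hat H-H(P))1_\Omega$ and $(\hat V-V(P))1_\Omega$ have $L^2$ norm at most $C/\sqrt n$.*

*(b) For every unit vector $\mathbf b$ with $\mathbf b^\top V(P)\mathbf b\ge\gamma$,*

$$\sup_\tau\left|\,\mathbb P\left(\frac{\sqrt n\,\mathbf b^\top(\hat\beta-\beta^*)}{\sqrt{\mathbf b^\top\hat V\mathbf b}}\le\tau\right)-\Phi(\tau)\right|\le\frac C{\sqrt n}.$$

*The statistic may be given any value when it is undefined.*

*(c) If the model is correct, then $V(P)=H(P)^{-1}$, and (b) holds for every unit vector, with either $\hat V$ or $\hat H^{-1}$.*

*Proof.* Taking traces in the hypothesis gives $d\le1/\gamma$, so constants may depend on $d$. Lemma 2(b) gives $H(P)\succeq I/C$.

Put $T(Q)=(\beta(Q),H(Q),V(Q))$. If $T(Q)$ is within a small enough constant of $T(P)$, then $|\beta(Q)|\le B+1$ and $H(Q)\succeq I/C$. We claim that $T$ is $C$-analytic at every such $Q$.

The gradient of the profile risk is

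$$S(\mu,\beta)=\int x\Big[1-\frac{t_y}{D(t_y,\beta^\top x)}-\frac{t_{y-1}}{D(t_{y-1},\beta^\top x)}\Big]\,d\mu(x,y),$$

where $t$ is given by (4). By Theorem 1, $S$ is $C$-analytic at $(Q,\beta(Q))$. Its derivative in $\beta$ is $H(Q)$, so Lemma 3 gives a holomorphic solution $\beta(\mu)$ of $S=0$ on a ball of radius $1/C$. At a distribution, this is a stationary point of a convex function with invertible Hessian. It is therefore the minimizer.

Ordinary implicit differentiation in $(\beta,\theta)$ shows that, at distributions,

$$H(\mu)=\partial_\beta S(\mu,\beta(\mu)),\qquad V(\mu)=\int\big(\beta'(\mu)[\delta_z-\mu]\big)^{\otimes2}\,d\mu(z).$$

By Cauchy's estimates, both expressions are holomorphic and bounded on a smaller ball. This proves the claim, and Lemma 4 gives (a).

For (b), add to $T$ the coordinate

$$\frac{\mathbf b^\top(\beta(Q)-\beta^*)}{\sqrt{\mathbf b^\top V(Q)\mathbf b}}.$$

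It is $C$-analytic when $T(Q)$ is close enough to $T(P)$, and it vanishes at $P$. Its influence function is $\mathbf b^\top\phi/\sqrt{\mathbf b^\top V(P)\mathbf b}$, which has variance 1. Apply part 3 of Lemma 4.

For (c), the information identity $\Sigma=\Gamma$ gives $V(P)=H(P)^{-1}$. Since $\partial_a^2\psi\le1/2$, this matrix is at least $2I$. The argument for (b) also applies with $H(Q)^{-1}$ in place of $V(Q)$. □

### 3.7 Relationship with continuous responses

Let $Y$ be real-valued, with a continuous, discrete or mixed distribution. Suppose that

$$P(Y\le y\mid X)=\sigma\big(\alpha(y)-\beta^{*\top}X\big)\tag{14}$$

for an unknown non-decreasing $\alpha$. We compute $\hat\beta$, $\hat H$ and $\hat V$ by giving each distinct observed value its own class.

The function $t(y)=\sigma(\alpha(y))$ is a distribution function. For bounded $\xi$ with $\int\xi\,dt=0$, consider the submodel $(\beta^*+\tau\mathbf b,\ (1+\tau\xi)\,dt)$. The *efficient information* $I_*$ is defined by letting $\mathbf b^\top I_*\mathbf b$ be the infimum over $\xi$ of the Fisher information of this submodel. No regular estimator has asymptotic covariance below $I_*^{-1}$ [19, Chapter 25].

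**Corollary 3.** *Assume (14), with $|X|\le1$, $|\beta^*|\le B$ and $\mathbb E[\tilde X\tilde X^\top]\succeq\gamma I$. Assume also that $P(Y=y)\le1-\gamma$ for all $y$. Then the Berry–Esseen bounds of Theorem 3(c) hold, and*

$$\sqrt n\,(\hat\beta-\beta^*)\longrightarrow\mathcal N(0,I_*^{-1})\quad\text{in distribution}.$$

*Proof.* At level $l$, partition $\mathbb R$ into two tails and the half-open dyadic cells of length $2^{-l}$ in $(-l,l]$. The cell index of $Y$ follows a proportional odds model with coefficient $\beta^*$.

For large $l$, no cell has probability above $1-\gamma/2$. Otherwise such cells would be nested and would shrink to an atom of at least that mass. As in Corollary 2, the hypothesis of Theorem 3 then holds with constant $e^{-2B}\gamma^2/6$.

For a fixed sample and large $l$, distinct observations fall in distinct cells. The statistics at level $l$ then equal those computed from the original data. Our constants do not depend on $l$, so the Berry–Esseen bounds pass to the limit.

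Let $H_l$ be the population profile Hessian at level $l$. We show that $H_l\to I_*$. Put $a=\beta^{*\top}X$ and $\Xi(y)=\int_{(-\infty,y]}\xi\,dt$. The conditional density of $Y$ with respect to $dt$ is $e^a/\big(D(t(y),a)D(t(y-),a)\big)$. The submodel therefore has score

$$\xi(Y)-\mathbf b^\top X+\sum_{y\in\{Y,\,Y-\}}\Big[\frac{t(y)\,\mathbf b^\top X}{D(t(y),a)}-\kappa(t(y),a)\,\Xi(y)\Big],\tag{15}$$

where the sum has one term for the value at $Y$ and one for the left limit.

The score at level $l$ is the conditional expectation of (15) given $X$ and the cell of $Y$. Its least second moment over $\xi$ is $\mathbf b^\top H_l\mathbf b$, by the information identity. Thus $H_l\preceq I_*$.

Conversely, this least value is attained by the direction in which the optimal thresholds move when $\beta$ moves along $\mathbf b$. That direction is $\xi_l=\dot w/w$. It is constant on cells and bounded by $C|\mathbf b|$, by Theorem 1. For $\xi=\xi_l$, the score at level $l$ is (15) with $Y$ and $Y-$ replaced by the endpoints of the cell.

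The two scores then differ by at most $C|\mathbf b|$ times the $dt$-measure of that cell with the point $Y$ removed. This quantity is bounded and tends to zero. Hence $\mathbf b^\top I_*\mathbf b\le\liminf_l\mathbf b^\top H_l\mathbf b$, which proves $H_l\to I_*$.

Letting $l\to\infty$ in Theorem 3(a) shows that $\hat H\to I_*$ in probability. The limit law follows from the Berry–Esseen bound, Slutsky's lemma and the Cramér–Wold device. □

## 4 Conclusion

We have shown that the thresholds of the proportional odds model add a term of order $1/n$ to the squared estimation error, whatever their number. Each fitted baseline mass is an empirical frequency times a weight, and the weights depend analytically on the distribution. For linear scores, the usual confidence intervals keep their $n^{-1/2}$ accuracy all the way from binary labels to continuous responses. With the sandwich covariance, this remains true under misspecification, where the target is the population minimizer of the surrogate.

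Two restrictions remain. The scores must be bounded, and our constants grow exponentially with the bound. The proof also uses the smoothness of (3) at $t=0$ and $t=1$, which fails for the probit and complementary log-log links. We do not settle those cases.

## Appendix

**Proof of Lemma 3.** Put $\Lambda=\partial_\zeta G(e_0,\zeta_0)$. By Cauchy's estimates, on the ball of radius $1/(2M)$ the first and second derivatives of $G$ are $O(M^2)$ and $O(M^3)$.

For a small absolute constant $c_1$, the map $\zeta\mapsto\zeta-\Lambda^{-1}G(e,\zeta)$ therefore has derivative of norm at most $1/2$ when both arguments are within $c_1M^{-4}$ of the base point. In particular, $\partial_\zeta G$ is invertible there.

This map moves $\zeta_0$ by $O(M^3\|e-e_0\|)$. So it is a contraction of the closed ball of radius $c_1M^{-4}$ when $\|e-e_0\|<cM^{-7}$. Its iterates from $\zeta_0$ are holomorphic in $e$, converge uniformly, and are real for real data. Their limit is the required solution. □

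**Proof of Lemma 4.** We use two published inequalities. For real martingale differences $\xi_j$ and $m\ge2$, Rio [18] proved

$$\Big\|\sum_j\xi_j\Big\|_{L^m}^2\le(m-1)\sum_j\|\xi_j\|_{L^m}^2.\tag{16}$$

We apply it to each coordinate.

Next, let $Z_1,\dots,Z_n$ be independent, and let $W=\sum_jg_j(Z_j)$ have centered summands and variance 1. Let $\Delta$ be a function of the sample, and let $\Delta_j$ be a function of the sample without $Z_j$. Chen and Shao [5] proved

$$\sup_\tau|\mathbb P(W+\Delta\le\tau)-\Phi(\tau)|\le6.1\sum_j\mathbb E|g_j|^3+\mathbb E|W\Delta|+\sum_j\mathbb E|g_j\,(\Delta-\Delta_j)|.\tag{17}$$

By Cauchy's estimates, the first three derivatives of $T$ are bounded by $C$ within distance $1/(2M)$ of any good distribution. Thus $|\phi|\le C$, and $P\phi=T'(P)[P-P]=0$. We may assume that $n$ exceeds a constant, since otherwise the remaining claims follow by enlarging $C$.

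Let $Z_j=(X_j,Y_j)$ and define

$$Q_j=P+\frac1n\sum_{l\le j}(\delta_{Z_l}-P),\qquad U_z(Q)=T'(Q)[\delta_z-P].$$

Each $Q_j$ is a distribution, $Q_0=P$, $Q_n=P_n$, and $\|Q_j-Q_{j-1}\|\le2/n$. The value $U_z(Q)$ does not depend on the holomorphic extension chosen, because $\delta_z-P$ is the difference of the admissible directions $\delta_z-Q$ and $P-Q$.

*Part 1.* Let $\nu$ be the first index at which $Q_j$ is not good, or $\infty$ if there is none. For $j\le\nu\wedge n$, the value $T(Q_j)$ is defined, and Taylor's formula gives

$$T(Q_j)-T(Q_{j-1})=\frac1nU_{Z_j}(Q_{j-1})+O(n^{-2}).\tag{18}$$

The first term is bounded by $C/n$ and has mean zero given the past. So $T(Q_{n\wedge\nu})-T(P)$ is a martingale sum with increments at most $C/n$, plus $O(1/n)$. If $\nu\le n$, its norm exceeds $1/M$. The Azuma–Hoeffding inequality gives $\mathbb P(\nu\le n)\le Ce^{-n/C}$.

*Part 2.* For fixed $z$, the same expansion applies to $U_z$, whose first two derivatives are bounded. By (16),

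$$\|U_z(Q_{j\wedge\nu})-\phi(z)\|_{L^m}\le C\sqrt{m/n}.$$

Since $Z_j$ is independent of the past, the martingale differences

$$\xi_j=1_{j\le\nu}\big(U_{Z_j}(Q_{j-1})-\phi(Z_j)\big)$$

satisfy $\|\xi_j\|_{L^m}\le C\sqrt{m/n}$.

Put $R_j=\bar T(Q_j)-T(P)-\frac1n\sum_{l\le j}\phi(Z_l)$, which is bounded by $C$. On the event $\nu>n$, equation (18) reads

$$R_j-R_{j-1}=\xi_j/n+O(n^{-2}).\tag{19}$$

A second use of (16) gives $\|R_n1_{\nu>n}\|_{L^m}\le Cm/n$. The event $\nu\le n$ contributes at most $Ce^{-n/(Cm)}$, which is also $O(m/n)$.

*Part 3.* Consider the first coordinate. In (17), take $g_j=\phi_1/\sqrt n$, $\Delta=\sqrt n\,R_n$ and $\Delta_n=\sqrt n\,R_{n-1}$. Since $R_n$ is symmetric in the observations, we define the other $\Delta_j$ by permuting them.

Part 2 gives $\|\Delta\|_{L^2}\le C/\sqrt n$. Equation (19) and the bound on $\mathbb P(\nu\le n)$ give $\|\Delta-\Delta_j\|_{L^2}\le C/n$. Each of the three terms in (17) is therefore at most $C/\sqrt n$. □
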